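# Closing the Jensen Gap: Design-free Uncertainty Quantification for Mixed Models Using Residual Parameterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers that impute latent variables pay for the information those variables hide. In stochastic gradient Langevin dynamics with Gibbs updates (SGLD–Gibbs), this "Jensen gap" inflates the stationary covariance. In the Gibbs sampler, it slows mixing. It can exceed the observed information by an arbitrarily large factor.

We prove that one change of coordinates controls the gap in every logistic or Poisson mixed model. After the conditional mean of the random effects is subtracted, the Jensen gap of the regression coefficients is at most $\sigma^2$ times the observed information. Here $\sigma^2$ is the largest variance that the random effects contribute to a linear predictor. The bound holds for every dataset, dimension and design, including crossed and spatial designs, and it is sharp up to a factor of 8. The corresponding Gibbs sampler has spectral gap at least $1/(1+\sigma^2)$.

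A suitable change of coordinates can be learned from logarithmically many Gibbs draws. This gives a version of SGLD–Gibbs with design-free excess variance, and an exact Metropolis sampler. We also give bounds for general log-concave models and for variance components.

## 1. Introduction

When a marginal likelihood is intractable, its gradient can be estimated by drawing the latent variables from their conditional law. Wang & Huggins (2026) derived the scaling limit of the resulting SGLD–Gibbs algorithm. They found that with $S$ draws per observation, the stationary covariance carries an excess proportional to $J_\star^{-1}M_\star J_\star^{-1}/S$. The matrix $J_\star$ is the marginal information. The *Jensen gap* $M_\star$ is the average conditional covariance of the complete-data score, classically called the missing information (Louis, 1982).

Their formula gives a negligible excess only when $S$ is large compared with $J_\star^{-1}M_\star$. This ratio has no general bound. It can grow with group sizes, with imbalance between groups, and with the resolution of a latent field. It also depends on how the latent variables are parameterized, although the posterior of the global parameter does not. We therefore ask how much of the Jensen gap survives a simple change of coordinates.

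We answer this question for generalized linear mixed models, with no restriction on how observations share latent variables. The part that survives is controlled by the variance $\sigma^2$ alone (Theorem 3.1). We deduce a non-asymptotic mixing bound (Theorem 3.4) and give two algorithms that learn the coordinates as they run (Theorems 3.5 and 3.7). Reducing the Gibbs noise to $\varepsilon$ times the observed information then takes $O(\sigma^2/\varepsilon)$ draws, plus a term logarithmic in the size of the model.

### 1.1. Related Work and Alternative Approaches

The choice between centered and non-centered parameterizations has a long history (Gelfand et al., 1995; Meng & van Dyk, 1997; Papaspiliopoulos et al., 2007; Yu & Meng, 2011). In Gaussian models, subtracting the conditional mean makes the two blocks independent (Papaspiliopoulos et al., 2003). Gaussian approximations have been used to carry this idea to other likelihoods (Knorr-Held & Rue, 2002; Christensen et al., 2006). The reparameterization is thus not new. To our knowledge, a guarantee for it that is uniform over designs and data in non-Gaussian mixed models is new.

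Ascolani & Zanella (2024) and Ascolani, Roberts & Zanella (2024) bound mixing times as the number of independent groups grows, with constants that depend on the model for one group. Ascolani, Lavenant & Zanella (2024) obtain non-asymptotic rates in terms of a joint condition number. Power (2026) studies scan probabilities that exploit localized confounding between fixed and random effects. Our bounds do not involve the strength of this confounding.

Among stochastic gradient methods, Baek & Berchuck (2026) treat large mixed models. Chen et al. (2026) give high-accuracy samplers whose cost grows with a given level of gradient noise. We bound the noise itself. Our gradient correction is a first-order control variate in the sense of Assaraf & Caffarel (1999) and Mira et al. (2013).

The proofs use the variational formula of Ball et al. (2003), the $L^2$ method of Cordero-Erausquin et al. (2004), and the idea of applying a variance inequality twice (Chatterjee, 2009). Eldan & Klartag (2014) and Cordero-Erausquin & Gozlan (2017) use recentering in related inequalities. Theorem 3.3(a) is close to the reinforced Brascamp–Lieb inequality of Hargé (2008). It requires a uniform upper bound on a Hessian, which our main theorem does not.

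## 2. Preliminaries and Problem Setup

### 2.1. Latent Variable Models

Fix the data $X$. For $\theta\in\Theta\subset\mathbb R^d$ and $z\in\mathbb R^m$, let
$$U(\theta,z)=-\log p(X,z\mid\theta),\qquad V(\theta)=-\log\int e^{-U(\theta,z)}dz,\qquad J=\nabla^2V .$$
Subscripts on $U$ denote derivatives. Unless stated otherwise, $\mathbb E$ is expectation over $z\sim p_\theta=e^{V-U}$. We write
$$\mu(\theta)=\mathbb Ez,\qquad H=\mathbb EU_{zz},\qquad |v|_H^2=v^\top Hv .$$
The posterior $\pi\propto e^{-V-V_0}$ is assumed proper, with $V_0$ smooth and convex. We call the model *log-concave* if $U$ is jointly convex and satisfies the integrability condition in Appendix A.1.

**Definition 2.1.** A *mixed model* has $\Theta=\mathbb R^d$ and, up to an additive constant,
$$U(\theta,z)=\tfrac12z^\top\Sigma^{-1}z+\sum_{j=1}^N\ell_j(x_j\cdot\theta+c_j\cdot z),\qquad |\ell_j'''|\le\ell_j'' ,$$
where $\Sigma\succ0$, the $\ell_j$ are smooth, and the vectors $x_j,c_j$ are arbitrary. We set
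$$\sigma^2=\max_jc_j^\top\Sigma c_j,\qquad \nu=1+\sigma^2 .$$

The condition on $\ell_j$ is the generalized self-concordance of Bach (2010). It holds for binomial responses with logit link and for Gaussian responses. It also holds for Poisson, negative binomial and gamma responses with log link and known dispersion. Offsets and positive weights are allowed. The covariance $\Sigma$ is fixed until Section 3.5.

### 2.2. SGLD with Gibbs Updates

Suppose the model splits into $n\ge1$ conditionally independent units, so that $V=\sum_iV_i$. Put $F_i=V_i+V_0/n$. Given $b$ indices $I_k$ sampled uniformly with replacement, SGLD takes the step
$$\theta_{k+1}=\theta_k-\frac{h}{2b}\Gamma\sum_{i\in I_k}\nabla F_i(\theta_k)+\sqrt{h/\beta}\,\Gamma^{1/2}\xi_k,\qquad \xi_k\sim\mathcal N(0,I).\tag{1}$$
SGLD–Gibbs replaces $\nabla V_i$ by the average of that unit's $U_\theta$ over $S$ conditional draws.

Let $I_\star$ be the covariance of the marginal score. For $\Gamma=J_\star^{-1}$, $h=4w_1b/n$ and $\beta=n/w_2$, Wang & Huggins (2026) obtain the limiting covariance
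$$w_1J_\star^{-1}I_\star J_\star^{-1}+w_2J_\star^{-1}+\frac{w_1}{S}J_\star^{-1}M_\star J_\star^{-1}.\tag{2}$$
The first two terms are the statistical target. The third is caused by the Gibbs draws.

### 2.3. Shears and the Jensen Gap

For $A\in\mathbb R^{m\times d}$, the *shear* $y=z-A\theta$ leaves $V$ unchanged. It replaces the score $U_\theta$ by $U_\theta+A^\top U_z$, whose Jensen gap is
$$M_A=\operatorname{Cov}(U_\theta+A^\top U_z).$$
A nonlinear shift $y=z-\tilde\mu(\theta)$ has the same effect with $A=D\tilde\mu(\theta)$. We call $y=z-\mu(\theta)$ the *residual parameterization* and denote its gap by $M_{\rm res}$.

Let $Q(e,a)=(e,a)^\top\nabla^2U\,(e,a)$. Integration by parts (Appendix A.3) gives
$$e^\top(J+M_A)e=\mathbb E\,Q(e,Ae).\tag{3}$$
Completing the square, with $A_{\rm opt}=-H^{-1}\mathbb EU_{z\theta}$ and $M_{\rm opt}=M_{A_{\rm opt}}$, yields
$$M_A=M_{\rm opt}+(A-A_{\rm opt})^\top H(A-A_{\rm opt}).\tag{4}$$

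## 3. Main Results

We first bound the Jensen gap and then turn to algorithms. Complete proofs are in the appendices.

### 3.1. A design-free bound on the Jensen gap

**Theorem 3.1.** *In every mixed model, for all data and all $\theta$,*
$$M_{\rm opt}(\theta)\preceq M_{\rm res}(\theta)\preceq\sigma^2J(\theta).$$

The fraction of missing information is therefore at most $\sigma^2/(1+\sigma^2)$. Since the bound holds for each dataset, it does not require correct specification. The dependence on $\sigma$ is of the right order.

**Proposition 3.2.** *For every $\sigma>0$ and $c<1/8$, there is a Poisson mixed model with $d=1$ and a value of $\theta$ at which $M_A\ge c\sigma^2J$ for every $A$.*

Outside mixed models, the shape of the conditional law takes the place of $\sigma^2$.

**Theorem 3.3.** *Consider a log-concave model at a fixed $\theta$.*

*(a) Suppose $U_{zz}\preceq\Lambda$ for all $z$, and $\operatorname{Var}f\le\kappa\,\mathbb E|\nabla f|^2_{\Lambda^{-1}}$ for all smooth $f$. Then $M_{\rm res}\preceq\kappa J$.*

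*(b) Let $dZ_t=-U_z\,dt+\sqrt2\,dW_t$ be stationary, with Poincaré constant $t_{\rm rel}$. The average of the residual score over $[0,T]$ has covariance at most $2t_{\rm rel}J/T$.*

Equality holds in (a) for $U=z^2/(2\theta)$ on $\theta>0$. There $\kappa=1$ and $M_{\rm res}=J=1/(2\theta^2)$. Part (b) needs no upper bound on the Hessian.

### 3.2. Mixing of the Gibbs sampler

**Theorem 3.4.** *Consider a log-concave model with $\Theta=\mathbb R^d$. Let $\tilde\mu\in C^1$ satisfy $M_{D\tilde\mu}\preceq\kappa J$ for all $\theta$. Let $P$ be the $\theta$-chain of the Gibbs sampler that alternates between $\theta$ and $z-\tilde\mu(\theta)$. Then $P$ has spectral gap at least $1/(1+\kappa)$, and every initial law $q$ satisfies*
$$\chi^2(qP^k\,\|\,\pi)\le\Big(\frac{\kappa}{1+\kappa}\Big)^{2k}\chi^2(q\,\|\,\pi).$$
*In particular, the residual Gibbs sampler of every mixed model has spectral gap at least $1/(1+\sigma^2)$.*

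Any choice of $\tilde\mu$ gives an exact sampler, and (4) measures the cost of approximating $\mu$. The algorithms below do not use $\mu$ at all.

### 3.3. Learning the shear from Gibbs draws

> **Algorithm 1 (sheared gradient at $\theta$).**
> 1. Draw $z_1,\dots,z_S$ independently from $p_\theta$. Set $\hat A=-\big(\sum_sU_{zz}(z_s)\big)^{-1}\sum_sU_{z\theta}(z_s)$.
> 2. Return the average $\hat g$ of $U_\theta+\hat A^\top U_z$ over $S$ fresh draws.

Computing $\hat g$ takes one linear solve, and $\hat A$ need not be formed. Define
$$\tau=\operatorname{tr}(\Sigma H),\qquad S_0(\theta)=1+16\nu\log(2\nu\tau).$$
For binary logistic responses, $\tau\le m+N\sigma^2/4$ at every $\theta$.

**Theorem 3.5.** *In a mixed model, $\hat g$ is unbiased for $\nabla V(\theta)$. If $S\ge S_0(\theta)$, then*
$$\mathbb E\,(\hat A-A_{\rm opt})^\top H(\hat A-A_{\rm opt})\preceq\sigma^2J,\qquad \operatorname{Cov}(\hat g)\preceq\frac{2\sigma^2}{S}J .$$

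### 3.4. Parameter tuning and uncertainty quantification

Substituting Theorem 3.1 into (2) bounds the last term by $(w_1\sigma^2/S)J_\star^{-1}$. The following finite-sample counterpart does not rely on a scaling limit.

**Corollary 3.6.** *Let each unit be a mixed model with variance parameter at most $\sigma^2$. Suppose that on a convex set $\mathcal K$ we have $S\ge S_0$ for every unit, and*
$$\nabla^2F_i\preceq\frac2h\Gamma^{-1},\qquad \lambda_-\Gamma^{-1}\preceq\frac1n\sum_i\nabla^2F_i\preceq\lambda_+\Gamma^{-1},\qquad\lambda_->0 .$$
*Let $\theta_k$ follow (1) with $h=4w_1b/n$. Let $\hat\theta_k$ use the same start, minibatches and Gaussian noise, with each $\nabla V_i$ replaced by an independent run of Algorithm 1. If $T$ is the first time either chain is outside $\mathcal K$, then*
$$\sup_k\ \mathbb E\Big[n\,|\hat\theta_k-\theta_k|^2_{\Gamma^{-1}}\,\mathbf 1\{k\le T\}\Big]\le\frac{4w_1\sigma^2d}{S}\cdot\frac{\lambda_+}{\lambda_-}.$$

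Tuning rules for models without latent variables therefore carry over, with an explicit error. The learned shear also gives an exact sampler.

> **Algorithm 2 (sheared Metropolis step from $\theta$).**
> 1. Draw $\theta'$ from a symmetric proposal.
> 2. Compute $\hat A$ as in Algorithm 1 at a uniformly random point of the segment $[\theta,\theta']$. The value of $S$ may depend on that point.
> 3. Draw $z\sim p_\theta$ and set $z'=z+\hat A(\theta'-\theta)$.
> 4. Accept $\theta'$ with probability $1\wedge\exp\{U(\theta,z)+V_0(\theta)-U(\theta',z')-V_0(\theta')\}$.

**Theorem 3.7.** *In a mixed model, Algorithm 2 is reversible with respect to $\pi$. Suppose $S\ge S_0$ in step 2 and*
$$D:=(\theta'-\theta)\cdot(\nabla V(\theta')-\nabla V(\theta))\le\frac1{5\nu^2}.$$
*Then $\theta'$ is accepted with probability at least $\frac12\min\{1,\pi(\theta')/\pi(\theta)\}$. If all proposals satisfy this condition, the right spectral gap is at least half that of the Metropolis chain that uses the same proposal and the exact marginal likelihood.*

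The quantity $D$ is the squared step length measured by the marginal information. The allowed step therefore does not shrink as the missing information or the latent dimension grows.

### 3.5. Unknown variance components

The function $V$ need not be convex in $\Sigma$, so no bound by the observed information alone is possible for $\Sigma$. We instead use the effective number of random effects. For a symmetric direction $\dot\Sigma$, let
$$B=\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2},\qquad \bar\mu=\Sigma^{-1/2}\mu,\qquad K=I-\Sigma^{-1/2}\operatorname{Cov}(z)\Sigma^{-1/2}.$$

**Theorem 3.8.** *In a mixed model, let $v(z)=\frac12H^{-1}\Sigma^{-1}\dot\Sigma\Sigma^{-1}(z+\mu)$. The score $\partial_{\dot\Sigma}U+v\cdot U_z-\operatorname{div}v$ is unbiased for $\partial_{\dot\Sigma}V$. Its variance is at most*
$$2\sigma^2\,\bar\mu^\top BKB\bar\mu+\nu(2+\nu)\operatorname{tr}(BKB).$$
*If $X$ is drawn from the model at $(\theta,\Sigma)$, the expected variance is at most $3\nu^2\,\mathbb E_X\operatorname{tr}(BKB)$.*

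This is the score of an affine reparameterization with velocity $v$. For the log-variance of one independent factor, $B$ is a projection. Then $\operatorname{tr}(BKB)$ counts that factor's effects, each weighted by the fraction of its variance that the data remove.

### 3.6. Proof sketch of Theorem 3.1

As $\theta$ moves, $p_\theta$ is transported by a velocity field. Subtracting $\mu(\theta)$ removes the mean of this field. In Part 1, joint convexity shows that the remainder is small compared with the curvature of $V$.

The Jensen gap equals the covariance between this remainder and a Hessian–vector product. Thus only fluctuations of the Hessian matter. In Part 2, we bound these fluctuations by the Brascamp–Lieb inequality. The condition $|\ell_j'''|\le\ell_j''$ lets the inverse Hessian in that inequality cancel the design, leaving only $\sigma^2$.

## 4. Examples

**Both standard parameterizations can fail.** Take independent $z_i\sim\mathcal N(0,1)$ and $\ell_i=\lambda_i(X_i-\theta-z_i)^2/2$. Let $\lambda_1=n$ and $\lambda_i=1/n$ for $2\le i\le n$. Then $J=\sum_i\lambda_i/(1+\lambda_i)<2$. By (3), the non-centered and centered parameterizations have $J+M=\sum_i\lambda_i$ and $J+M=n$, respectively. Both have $M/J\ge n/2-1$, although $\sigma=1$.

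**Crossed effects.** Consider a logistic model with independent random intercepts for several factors, with variances $\sigma_1^2,\dots,\sigma_r^2$. Here $\sigma^2=\sum_l\sigma_l^2$. Our bounds hold for any pattern of observed cells, any covariates, and arbitrarily rare outcomes.

**Latent fields.** In a discretized log-Gaussian Cox process, $\sigma^2$ is the largest marginal variance of the field. Theorem 3.4 is uniform in the mesh, the domain, the correlation range and the counts.

## 5. Discussion and Future Work

For the regression coefficients of a mixed model, any Jensen gap beyond $\sigma^2J$ comes from the choice of coordinates. It can be removed using Gibbs draws and one linear solve.

The results have three limitations. First, our algorithms assume exact conditional draws, as SGLD–Gibbs does, and we count draws rather than arithmetic operations. Second, Theorem 3.8 bounds the noise for variance components but gives no mixing bound for them. Third, mixture and topic models are not covered. It would also be interesting to find the best constant in Theorem 3.1, which lies between $1/8$ and $1$.

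## A. Preliminaries for the Proofs

### A.1. Assumptions

In a log-concave model, $\Theta$ is open and convex, and $U$ is smooth and jointly convex. We also require that
$$(1+|z|^2+|\nabla U|^2+\|\nabla^2U\|)e^{-U}$$
is bounded by an integrable function of $z$, locally uniformly in $\theta$.

Mixed models satisfy this condition. Indeed, $|\ell_j'''|\le\ell_j''$ implies that the first three derivatives of $\ell_j$ grow at most exponentially. Convexity of $\ell_j$ gives $e^{-U}$ Gaussian tails. These bounds justify every differentiation under the integral below.

Our statements are invariant under fixed linear changes of $z$, except for the choice of diffusion in Theorem 3.3(b). **For mixed models we therefore take $\Sigma=I$.** Put $\omega_j=\ell_j''(x_j\cdot\theta+c_j\cdot z)$ and $\bar\omega_j=\mathbb E\omega_j$. Then
$$|c_j|\le\sigma,\qquad U_{zz}=I+\sum_j\omega_jc_jc_j^\top,\qquad Q(e,a)=|a|^2+\sum_j\omega_j(x_j\cdot e+c_j\cdot a)^2.\tag{5}$$
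For $s\in\mathbb R^N$, write $\|s\|_\omega^2=\sum_j\bar\omega_js_j^2$.

### A.2. Technical Lemmas

We use the following known results. In the first three, $q\propto e^{-\Phi}$ is a probability density on Euclidean space with $\Phi\in C^2$.

**Lemma A.1** (Brascamp & Lieb, 1976). *If $\nabla^2\Phi\succ0$ and $f\in C^1\cap L^2(q)$, then $\operatorname{Var}_qf\le\mathbb E_q[\nabla f^\top(\nabla^2\Phi)^{-1}\nabla f]$.*

**Lemma A.2** (Cordero-Erausquin et al., 2004). *If $\Phi$ is smooth and convex, the functions $\nabla\Phi\cdot\nabla\phi-\Delta\phi$ with $\phi\in C_c^\infty$ are dense in the mean-zero subspace of $L^2(q)$.*

**Lemma A.3** (see Bakry et al., 2014, Chapters 5 and 9). *If $\nabla^2\Phi\succeq I$, then $\mathbb E_qe^{f-\mathbb E_qf}\le e^{L^2/2}$ for every $L$-Lipschitz $f$. Moreover, $W_2^2(q',q)\le\mathbb E_{q'}|\nabla\log(q'/q)|^2$ for every smooth positive density $q'$.*

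**Lemma A.4** (Tropp, 2012). *Let $Y_1,\dots,Y_k$ be independent symmetric $m\times m$ matrices with $\mathbb Ee^{-tY_s}\preceq e^{-c}I$ for some $t>0$. Then $\mathbb P(\lambda_{\min}(\sum_sY_s)\le y)\le me^{ty-kc}$.*

**Lemma A.5** (Liu et al., 1994). *The $\theta$-chain of a two-block Gibbs sampler for $(\theta,y)$ is a positive self-adjoint operator. Its norm on mean-zero functions is $\sup_\psi\operatorname{Var}(\mathbb E[\psi(y)\mid\theta])/\operatorname{Var}\psi(y)$.*

### A.3. Integration by parts

For a vector field $u(z)$, put $\delta u=u\cdot U_z-\operatorname{div}u$. Then
$$\mathbb E[f\,\delta u]=\mathbb E[u\cdot\nabla f]\tag{6}$$
whenever $fu$, $f\delta u$ and $u\cdot\nabla f$ are integrable. In particular,
$$\mathbb EU_z=0,\qquad \mathbb E[U_zz^\top]=I,\qquad \mathbb E[U_zU_z^\top]=H,\qquad \mathbb E[U_zU_\theta^\top]=\mathbb EU_{z\theta}.$$
The second and third identities show that $H\succ0$. Differentiating under the integral gives
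$$\nabla V=\mathbb EU_\theta,\qquad J=\mathbb EU_{\theta\theta}-\operatorname{Cov}(U_\theta),\qquad D\mu=-\operatorname{Cov}(z,U_\theta).$$

Define the mean-zero score
$$g_{e,a}=e\cdot(U_\theta-\nabla V)+a\cdot U_z .$$
Expanding its square with these identities gives $e^\top Je+\mathbb Eg_{e,a}^2=\mathbb EQ(e,a)$, which is (3).

Finally, direct differentiation gives $u\cdot\nabla\delta u=u^\top U_{zz}u+\operatorname{tr}((Du)^2)+\delta((Du)u)$. Together with (6), this yields
$$\mathbb E(\delta u)^2=\mathbb E\operatorname{tr}((Du)^2)+\mathbb E[u^\top U_{zz}u].\tag{7}$$
We use (7) only for fields that are constant outside a compact set, and for $u(z)=z$ in a mixed model.

## B. Proof of Main Theorem

Fix $\theta$ and $e\in\mathbb R^d$. Set
$$a=D\mu\,e,\qquad g=g_{e,a},\qquad \mathsf J=e^\top Je,\qquad \mathsf M=\mathbb Eg^2=e^\top M_{\rm res}e .$$
Note that $\nabla g=U_{z\theta}e+U_{zz}a$.

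### B.1. Part 1: the residual velocity

**Lemma B.1.** *In a log-concave model, there are smooth bounded fields $u_k$ with $\mathbb Eu_k=0$ and $\delta u_k\to g$ in $L^2(p_\theta)$. With $\alpha_k=\mathbb E\|Du_k\|_{\rm F}^2$ and $\gamma_k=\mathbb E[u_k^\top U_{zz}u_k]$, they satisfy*
$$\alpha_k+\gamma_k\to\mathsf M,\qquad \mathbb E[u_k\cdot\nabla g]\to\mathsf M,\qquad \alpha_k+\mathbb EQ(e,a-u_k)\to\mathsf J.\tag{8}$$

*Proof.* The choice of $a$ gives $\mathbb E[zg]=-D\mu\,e+a=0$. By Lemma A.2, choose $\phi_k\in C_c^\infty$ with $\delta\nabla\phi_k\to g$ in $L^2$. By (6),
$$\mathbb E\nabla\phi_k=\mathbb E[z\,\delta\nabla\phi_k]\to0 .$$
Set $u_k=\nabla\phi_k-\mathbb E\nabla\phi_k$. Since $U_z\in L^2$, we still have $\delta u_k\to g$.

The matrix $Du_k$ is symmetric, so (7) gives the first limit. Identity (6) gives the second. For the third, expand the quadratic form and use (3):
$$\alpha_k+\mathbb EQ(e,a-u_k)=(\mathsf J+\mathsf M)-2\,\mathbb E[u_k\cdot\nabla g]+(\alpha_k+\gamma_k)\to\mathsf J.\qquad\square$$

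In particular $\mathsf J\ge0$, which recovers the convexity of $V$.

### B.2. Part 2: fluctuations of the Hessian

**Lemma B.2.** *In a mixed model, every deterministic $s\in\mathbb R^N$ satisfies*
$$\mathbb E\Big|\sum_j(\omega_j-\bar\omega_j)s_jc_j\Big|^2\le\sigma^2\|s\|_\omega^2 .$$

*Proof.* For a coordinate $l$, let $f_l=\sum_j\omega_js_jc_{jl}$. For any $v\in\mathbb R^m$, the bound $|\ell_j'''|\le\omega_j$ and Cauchy–Schwarz give
$$(v\cdot\nabla f_l)^2=\Big(\sum_j\ell_j'''\,s_jc_{jl}\,(c_j\cdot v)\Big)^2\le\Big(\sum_j\omega_js_j^2c_{jl}^2\Big)\,v^\top U_{zz}v .$$
Taking $v=U_{zz}^{-1}\nabla f_l$ shows that
$$\nabla f_l^\top U_{zz}^{-1}\nabla f_l\le\sum_j\omega_js_j^2c_{jl}^2 .$$
Lemma A.1 then gives $\operatorname{Var}f_l\le\sum_j\bar\omega_js_j^2c_{jl}^2$. Sum over $l$ and use $|c_j|\le\sigma$. $\square$

### B.3. Proof of Theorem 3.1

Since $U_{zz}\succeq I$ and $\mathbb Eu_k=0$, Lemma A.1 and (5) give
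$$\alpha_k\ge\mathbb E|u_k|^2,\qquad \gamma_k\ge\mathbb E|u_k|^2,\qquad \mathbb EQ(e,a-u_k)\ge\mathbb E|a-u_k|^2\ge\mathbb E|u_k|^2 .$$
The first and third limits in (8) therefore imply
$$\limsup_k\mathbb E|u_k|^2\le\tfrac12\min(\mathsf J,\mathsf M).\tag{9}$$

Put $r_j=x_j\cdot e+c_j\cdot a$, so that $\nabla g=a+\sum_j\omega_jr_jc_j$. By Lemma B.2, (3) and (5),
$$\mathbb E|\nabla g-\mathbb E\nabla g|^2\le\sigma^2\|r\|_\omega^2\le\sigma^2(\mathsf J+\mathsf M).\tag{10}$$

Because $\mathbb Eu_k=0$, the second limit in (8) reads $\mathsf M=\lim_k\mathbb E[u_k\cdot(\nabla g-\mathbb E\nabla g)]$. Cauchy–Schwarz, (9) and (10) give
$$\mathsf M^2\le\frac{\sigma^2}2\min(\mathsf J,\mathsf M)(\mathsf J+\mathsf M)\le\sigma^2\mathsf J\mathsf M .$$
Hence $\mathsf M\le\sigma^2\mathsf J$ for every $e$. The inequality $M_{\rm opt}\preceq M_{\rm res}$ follows from (4). $\square$

## C. Proofs of the Remaining Results

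### C.1. Proof of Proposition 3.2

Index the observations by $j\in\{\pm1\}^m$ and let $t=\sigma/\sqrt m$. Take $x_j=1$, $c_j=tj$ and $\ell_j(\eta)=2^{-m}e^\eta$. This is a Poisson model with zero counts, and
$$U=\tfrac12|z|^2+\Psi,\qquad \Psi=e^\theta\prod_l\cosh(tz_l).$$
By symmetry $A_{\rm opt}=0$. Hence $M_A\ge M_0=\operatorname{Var}\Psi$ for all $A$, and $J+M_0=\mathbb E\Psi$.

The continuous function $\theta\mapsto\mathbb E|z|^2$ tends to $m$ as $\theta\to-\infty$ and to $0$ as $\theta\to\infty$. Choose $\theta$ with $\mathbb E|z|^2=m/2$.

Let $\psi=\sum_ltz_l\tanh(tz_l)$. Since $x^2\operatorname{sech}^2x\le x\tanh x$,
$$z\cdot\nabla\Psi=\Psi\psi,\qquad z^\top(\nabla^2\Psi)z\le\Psi(\psi^2+\psi).$$
From $\mathbb E\,\delta z=0$ we get $\mathbb E[\Psi\psi]=m/2$. Then (6) and (7) give
$$\operatorname{Cov}(\Psi,\delta z)=m/2,\qquad \mathbb E(\delta z)^2\le2m+\mathbb E[\Psi\psi^2].\tag{11}$$

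Now let $m\to\infty$. The function $x\mapsto\sqrt{x\tanh x}$ is 1-Lipschitz, so $\sqrt\psi$ is $t$-Lipschitz. Lemma A.3 bounds $\mathbb Ez_l^4$ uniformly, and $0\le x^2-x\tanh x\le x^4/3$. Thus $\mathbb E\psi\to s:=\sigma^2/2$. Lemma A.3 applied to $\sqrt\psi$ then gives $\mathbb E(\psi-s)^4\to0$.

The function $\log\Psi$ is $\sigma$-Lipschitz. Lemma A.3 and Jensen's inequality give $\mathbb E\Psi^2\le e^{2\sigma^2}(\mathbb E\Psi)^2$. By Cauchy–Schwarz, $\mathbb E[\Psi(\psi-s)^2]/\mathbb E\Psi\to0$. Therefore $\mathbb E\Psi\sim m/(2s)$ and $\mathbb E[\Psi\psi^2]\sim ms/2$.

Applying Cauchy–Schwarz to (11), we obtain
$$\frac{M_0}{J+M_0}\ge\frac{(m/2)^2}{\mathbb E\Psi\,(2m+\mathbb E[\Psi\psi^2])}\longrightarrow\frac s{4+s}.$$
Thus $\liminf M_0/J\ge s/4=\sigma^2/8$. $\square$

### C.2. Proof of Theorem 3.3

We keep the notation of Appendix B.

(a) Choose coordinates in which $\Lambda=I$. Then $\gamma_k\le\mathbb E|u_k|^2\le\kappa\alpha_k$, so (8) gives $\limsup\gamma_k\le\kappa\mathsf M/(1+\kappa)$. Cauchy–Schwarz for the nonnegative form $\mathbb EQ$ gives
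$$(\mathbb E[u_k\cdot\nabla g])^2\le\gamma_k\,\mathbb EQ(e,a).$$
In the limit, $\mathsf M^2\le\frac\kappa{1+\kappa}\mathsf M(\mathsf J+\mathsf M)$. Hence $\mathsf M\le\kappa\mathsf J$.

(b) Let $P_s$ be the semigroup of the diffusion. Reversibility gives $\mathbb E[gP_sg]\ge0$. By the spectral theorem,
$$\operatorname{Var}\Big(\frac1T\int_0^Tg(Z_s)\,ds\Big)\le\frac2T\int_0^\infty\mathbb E[gP_sg]\,ds=\frac2T\sup_{0\ne f\in C_c^\infty}\frac{(\mathbb E[gf])^2}{\mathbb E|\nabla f|^2}.$$
Since $\mathbb E[gf]=\lim_k\mathbb E[u_k\cdot\nabla f]$, the supremum is at most
$$\limsup_k\mathbb E|u_k|^2\le t_{\rm rel}\limsup_k\alpha_k\le t_{\rm rel}\mathsf J.\qquad\square$$

### C.3. Proof of Theorem 3.4

Let $y=z-\tilde\mu(\theta)$ and $\psi\in C_c^\infty$. Put $f(\theta)=\mathbb E[\psi(y)\mid\theta]$ and $s(\theta)=\operatorname{Var}(\psi(y)\mid\theta)$. Differentiation and (6) give
$$e\cdot\nabla f=-\mathbb E[\psi(y)\,g_{e,D\tilde\mu\,e}].$$
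By Cauchy–Schwarz and the hypothesis,
$$\nabla f\,\nabla f^\top\preceq s\,M_{D\tilde\mu}\preceq\kappa s\,\nabla^2(V+V_0).$$

Apply Lemma A.1 to $\pi_\epsilon\propto\pi e^{-\epsilon|\theta|^2}$. It gives $\operatorname{Var}_{\pi_\epsilon}f\le\kappa\,\mathbb E_{\pi_\epsilon}s$. Both $f$ and $s$ are bounded, so we may let $\epsilon\to0$. By the law of total variance,
$$\operatorname{Var}_\pi f\le\kappa\,\mathbb E_\pi s=\kappa\big(\operatorname{Var}\psi(y)-\operatorname{Var}_\pi f\big),$$
where $\operatorname{Var}\psi(y)$ is taken under the joint posterior.

Thus $\operatorname{Var}_\pi f\le\frac\kappa{1+\kappa}\operatorname{Var}\psi(y)$. This extends by density to all square-integrable $\psi$. Lemma A.5 gives both the spectral gap and the $\chi^2$ bound. For mixed models, take $\tilde\mu=\mu$ and use Theorem 3.1. $\square$

### C.4. Proof of Theorem 3.5

Given $\hat A$, the estimator has mean $\nabla V$ and covariance $M_{\hat A}/S$. By (4) and Theorem 3.1, it suffices to prove the first inequality.

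Fix $e$ and let $a=A_{\rm opt}e$. Put
$$\hat H=\frac1S\sum_sU_{zz}(z_s),\qquad \zeta_s=\nabla g_{e,a}(z_s),\qquad\bar\zeta=\frac1S\sum_s\zeta_s .$$
Then $\hat Ae-a=-\hat H^{-1}\bar\zeta$ and $\mathbb E\zeta_s=0$. The argument for (10), followed by Theorem 3.1, gives
$$\mathbb E|\zeta_s|^2\le\sigma^2\,e^\top(J+M_{\rm opt})e\le\sigma^2\nu\mathsf J.\tag{12}$$

*A lower bound on $\hat H$.* Let $Y_s=H^{-1/2}U_{zz}(z_s)H^{-1/2}$, so that $Y_s\succeq0$ and $\mathbb EY_s=I$. For a unit vector $v$, put $v'=H^{-1/2}v$. Since $H\succeq I$, Lemma B.2 gives
$$\mathbb E|(Y_s-I)v|^2\le\mathbb E|(U_{zz}-H)v'|^2\le\sigma^2|v'|_H^2=\sigma^2 .$$
Hence $\mathbb EY_s^2\preceq\nu I$. As $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-tY_s}\preceq e^{-t+\nu t^2/2}I$. Lemma A.4 with $t=1/(2\nu)$ yields
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{s=2}^SY_s\Big)\le\frac{S-1}2\Big)\le me^{-(S-1)/(8\nu)}.\tag{13}$$

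*Splitting the expectation.* Let $\mathcal E=\{\hat H\succeq H/3\}$. Since $S\ge3$ and $Y_1\succeq0$, the event $\mathcal E^c$ is contained in the event in (13), which is independent of $z_1$. By convexity and exchangeability,
$$\mathbb E[|\bar\zeta|^2\mathbf 1_{\mathcal E^c}]\le\mathbb E[|\zeta_1|^2\mathbf 1_{\mathcal E^c}]\le me^{-(S-1)/(8\nu)}\,\mathbb E|\zeta_1|^2 .$$

Because $\hat H\succeq I$, the quantity $|\hat H^{-1}\bar\zeta|_H^2$ is at most $3|\bar\zeta|^2$ on $\mathcal E$, and it is always at most $\|H\|\,|\bar\zeta|^2$. Both $m$ and $\|H\|$ are at most $\tau$. With (12), we conclude that
$$\mathbb E|\hat Ae-a|_H^2\le\sigma^2\mathsf J\Big(\frac{3\nu}S+\nu\tau^2e^{-(S-1)/(8\nu)}\Big).$$
For $S\ge S_0$, the factor in parentheses is at most $3/11+1/4<1$. $\square$

### C.5. Proof of Corollary 3.6

Change coordinates so that $\Gamma=I$, and let $\Delta_k=\hat\theta_k-\theta_k$. On $\{k<T\}$,
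$$\Delta_{k+1}=(I-\tfrac h2R_k)\Delta_k-\tfrac h2\epsilon_k .$$
Here $R_k$ is the minibatch Hessian averaged over $[\theta_k,\hat\theta_k]\subset\mathcal K$, and $\epsilon_k$ is the error from Algorithm 1.

Since $0\preceq\frac h2R_k\preceq I$, we have $(I-\frac h2R_k)^2\preceq I-\frac h2R_k$. Given the past, the right side has mean at most $(1-h\lambda_-/2)I$.

The error $\epsilon_k$ has mean zero given the past and the minibatch. By Theorem 3.5, its mean squared norm given the past is at most $2\sigma^2d\lambda_+/(bS)$. Thus $y_k=\mathbb E[|\Delta_k|^2\mathbf 1\{k\le T\}]$ satisfies
$$y_0=0,\qquad y_{k+1}\le\Big(1-\frac{h\lambda_-}2\Big)y_k+\frac{h^2\sigma^2d\lambda_+}{2bS}.$$
It follows that $y_k\le h\sigma^2d\lambda_+/(bS\lambda_-)$. Substitute $h=4w_1b/n$. $\square$

### C.6. Proof of Theorem 3.7

*Reversibility.* Put $e=\theta'-\theta$, and let $\alpha(\theta,\theta')$ be the acceptance probability. Then
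$$\pi(\theta)\alpha(\theta,\theta')=\mathbb E_{\hat A}\int\min\{\pi(\theta)p_\theta(z),\ \pi(\theta')p_{\theta'}(z+\hat Ae)\}\,dz .$$
The law of $\hat A$ is symmetric in $(\theta,\theta')$. Translating $z$ shows that the right side is symmetric too, which proves reversibility.

The right side is also at least $\min\{\pi(\theta),\pi(\theta')\}\,(1-\mathbb E_{\hat A}\Delta(\hat Ae))$, where
$$\Delta(a)=d_{\rm TV}\big(p_\theta,\ p_{\theta'}(\cdot+a)\big).$$
It remains to show that $\mathbb E_{\hat A}\Delta(\hat Ae)\le1/2$.

*Reduction to a path integral.* Fix $a$ and evaluate all quantities at $\theta+te$ for $t\in[0,1]$. Write
$$\mathsf J_t=e^\top Je,\qquad a_t=A_{\rm opt}e,\qquad \rho_t=|a-a_t|_H ,$$
so that $D=\int_0^1\mathsf J_t\,dt$. The path of densities $p_{\theta+te}(\cdot+ta)$ has logarithmic derivative $-g_{e,a}$. By (4) and Theorem 3.1,
$$\Delta(a)\le\frac12\int_0^1\sqrt{\sigma^2\mathsf J_t+\rho_t^2}\,dt\le\frac12\Big(\sigma\sqrt D+\sup_t\rho_t\Big).\tag{14}$$

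*Stability of the optimal shear.* At time $t$, let $r_j=x_j\cdot e+c_j\cdot a_t$. By (3), (5) and Theorem 3.1, both $\|r\|_\omega^2$ and $\mathbb Eg_{e,a_t}^2$ are at most $\nu\mathsf J_t$. Differentiation and (6) give
$$\dot{\bar\omega}_j=r_j\,\mathbb E\ell_j'''-\mathbb E[(\omega_j-\bar\omega_j)g_{e,a_t}].$$
Apply Cauchy–Schwarz to the first term, and Cauchy–Schwarz with Lemma B.2 to the second. For every $s\in\mathbb R^N$, this gives
$$\Big|\sum_j\dot{\bar\omega}_js_jc_j\Big|\le2\sigma\sqrt{\nu\mathsf J_t}\,\|s\|_\omega.\tag{15}$$

Differentiating the equation $a_t+\sum_j\bar\omega_jr_jc_j=0$ gives $H\dot a_t=-\sum_j\dot{\bar\omega}_jr_jc_j$. With $v=a-a_t$, it follows that
$$\frac d{dt}\rho_t^2=v\cdot\sum_j\dot{\bar\omega}_j\,(c_j\cdot v+2r_j)\,c_j .$$
Both $|v|$ and $\|(c_j\cdot v)_j\|_\omega$ are at most $\rho_t$. The function $\rho$ is Lipschitz, so (15) implies that almost everywhere
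$$|\dot\rho_t|\le\sigma\sqrt{\nu\mathsf J_t}\,\rho_t+2\sigma\nu\mathsf J_t .$$
By Gronwall's inequality, for every $t_0\in[0,1]$,
$$\sup_t\rho_t\le(\rho_{t_0}+2\sigma\nu D)\,e^{\sigma\sqrt{\nu D}}.$$

*Conclusion.* Take $a=\hat Ae$, and let $t_0$ be the uniform point used by the algorithm. Theorem 3.5 gives $\mathbb E\rho_{t_0}\le\sigma\sqrt D$. Since $\sigma/\nu\le1/2$, the hypothesis on $D$ implies
$$\sigma\sqrt D\le\frac1{2\sqrt5},\qquad 2\sigma\nu D\le\frac15,\qquad \sigma\sqrt{\nu D}\le\frac1{\sqrt5}.$$
Substituting into (14) gives $\mathbb E_{\hat A}\Delta(\hat Ae)<0.45$. The statement about spectral gaps follows by comparing Dirichlet forms. $\square$

### C.7. Proof of Theorem 3.8

Take $\Sigma=I$ at the base point. Put
$$G=H^{-1},\qquad C=\operatorname{Cov}(z),\qquad y=z-\mu,\qquad \zeta=y-GU_z .$$
Unbiasedness follows from $\mathbb E\,\delta v=0$. Up to a constant, $\partial_{\dot\Sigma}U=-\frac12z^\top Bz$. Hence, again up to a constant, the new score equals
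$$-\zeta^\top B\mu-f,\qquad\text{where } f=\tfrac12\zeta^\top By .$$

*The linear term.* By (6), $\operatorname{Cov}(\zeta)=C-G$. Consider the auxiliary mixed model with predictors $x_j\cdot\theta+c_j\cdot\vartheta+c_j\cdot z$ and global parameter $\vartheta\in\mathbb R^m$. It has the same $\sigma$.

Translating $z$ shows that its observed information at $\vartheta=0$ is $I-C=K$. Its optimally sheared score is $(U_z-z)-(H-I)GU_z=-\zeta-\mu$. Theorem 3.1 therefore gives
$$C-G\preceq\sigma^2K,\qquad I-G\preceq\nu K.\tag{16}$$
Thus $\operatorname{Var}(\zeta^\top B\mu)\le\sigma^2\mu^\top BKB\mu$.

*The quadratic term.* Put $W=U_{zz}-I$ and $\kappa_B=\operatorname{tr}(B(I-G)B)$. Then
$$2\nabla f=(I-G)By+B\zeta-WGBy .$$
For any vectors $p$ and $q$, Cauchy–Schwarz gives $|p-Wq|^2_{(I+W)^{-1}}\le|p|^2+q^\top Wq$. So Lemma A.1 yields
$$4\operatorname{Var}f\le\mathbb E|(I-G)By+B\zeta|^2+\sum_j\mathbb E[\omega_j(c_j^\top GBy)^2].\tag{17}$$
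We have $G\preceq C\preceq I$, where the second inequality follows from Lemma A.1. Hence $\mathbb E|(I-G)By|^2\le\kappa_B$ and $\mathbb E|B\zeta|^2\le\kappa_B$. The first term in (17) is at most $4\kappa_B$.

For the second term, each $\omega_j$ either vanishes identically or is positive with $|\nabla\log\omega_j|\le\sigma$. In the latter case, Lemma A.3 gives $W_2(\omega_jp_\theta/\bar\omega_j,\,p_\theta)\le\sigma$. Consequently, for every vector $q$,
$$\mathbb E[\omega_j(q\cdot y)^2]\le(1+\sigma)^2\bar\omega_j|q|^2\le2\nu\,\bar\omega_j|q|^2 .$$
Take $q=BGc_j$ and sum over $j$. Since $G(H-I)G=G-G^2\preceq I-G$, the sum is at most $2\nu\kappa_B$.

Combining these bounds with (16) gives $2\operatorname{Var}f\le(2+\nu)\nu\operatorname{tr}(BKB)$. The variance of a sum of two terms is at most twice the sum of their variances, which proves the first claim.

*Averaging over the data.* If $X$ is drawn from the model, the law of total variance gives $\mathbb E_X[\mu\mu^\top]=\mathbb E_XK$. Since $K\preceq I$,
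$$\mathbb E_X[\mu^\top BKB\mu]\le\mathbb E_X|B\mu|^2=\mathbb E_X\operatorname{tr}(BKB).$$
The second claim follows from $2\sigma^2+\nu(2+\nu)\le3\nu^2$. $\square$
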